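# Asymptotics of sums of regression residuals under a growing number of orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model with $n$ independent identically distributed observations and a fixed number of square integrable, linearly independent regressors. The errors have finite variance and do not depend on the design. The observations are sorted by each of $d$ variables, and every ordering gives a process of partial sums of least squares residuals. Chebunin and Kovalevskii proved that for fixed $d$ these processes have a joint Gaussian limit. We let $d$ grow and study the same approximation in the Prokhorov metric of the uniform norm, uniformly over the dependence between the ordering variables and the regressors. If $d$ grows at least as a power of $n$, the approximation holds if and only if $d=o(n)$ and the error $\varepsilon$ satisfies $\mathbf E\varepsilon^2\mathbf 1(|\varepsilon|>x)=o(1/\log x)$. For arbitrary sequences $d$ we give a sufficient condition, which holds automatically when $d$ is bounded.

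**Keywords:** concomitants, copula, regression residuals, Gaussian approximation, Prokhorov metric, Skorokhod embedding.

## 1. Introduction

A linear model can be checked by sorting the observations and accumulating the residuals. A wrong functional form or an omitted variable shows up as a drift of the sums, provided that the ordering is a suitable one. A suitable ordering is seldom known in advance, so it is natural to try many. This leads to the question of how many orderings can be described by one Gaussian approximation.

Limit theorems for sums of residuals ordered by time are due to MacNeill (1978) and Bischoff (1998). Stute (1997) studied empirical processes marked by residuals, and Davydov and Egorov (2000) proved functional limit theorems for induced order statistics. Kovalevskii (2020) treated residuals under one random ordering. Chebunin and Kovalevskii (2021) proved joint weak convergence under a fixed number $d$ of orderings, and this is the theorem that we strengthen. Tan, Guo and Zhu (2022) and Hu, Li and Xia (2026) consider a different high-dimensional problem, in which the number of parameters grows.

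For growing $d$ one can turn to general limit theorems. Bounds over rectangles, see Chernozhukov, Chetverikov, Kato and Koike (2026), allow $d$ to be much larger than $n$, but they do not give a coupling of the whole vector. Couplings are given by Zhai (2018), Eldan, Mikulincer and Zhai (2020), and Cattaneo, Masini and Underwood (2026); see also Ruan (2026) for coordinatewise estimates. Even for bounded errors and one point on each trajectory, the Gaussian bounds of the first three papers need $d$ to be of smaller order than $n^{1/2}$, or than $n^{2/3}$ if the third moments vanish.

We show that, for a fixed number of regressors and arbitrarily dependent orderings, the exact boundary is $d=o(n)$, with no logarithmic correction. We also find the condition on the errors that is necessary and sufficient for reaching it. The proof starts from a martingale embedding and compares the quadratic variation with its mean, as in Eldan, Mikulincer and Zhai (2020). A union bound over the orderings would lose a factor that grows with $d$. To avoid it, we choose the correlation of the two driving Brownian motions adaptively, so that coordinates with a large coupling error almost stop moving. This idea is borrowed from discrepancy theory, see Spencer (1985) and Lovett and Meka (2015). Potentials of power type were used there by Bansal, Laddha and Vempala (2022) and Pesenti and Vladu (2023).

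Section 2 states a matrix inequality and a coupling lemma for sums of induced order statistics. Section 3 contains the theorem on residuals. The proofs are in Section 4, and Section 5 discusses testing and the scope of the result.

## 2. Induced order statistics

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{(s)}$ for the Schatten $s$-norm of a matrix. The symbol $\|\cdot\|$ denotes the maximum of absolute values over all coordinates and arguments. Let $\pi(\cdot,\cdot)$ be the Prokhorov distance between the laws of two random elements with respect to $\|\cdot\|$. By Strassen's theorem, $\pi(Y,Y')$ is the infimum of those $u>0$ for which some coupling has $\mathbf P(\|Y-Y'\|>u)\le u$.

Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d. with mean 0 and variance 1. Put
$$
v(x)=\mathbf E\,\varepsilon_1^2\mathbf 1(|\varepsilon_1|>x),\qquad
V(n,d)=\sup_{x\ge (n/d)^{1/8}}v(x)\log\bigl(1+\min(x,d)\bigr).
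$$

Let $\mathbf X_i=(X_{i0},\dots,X_{id})$, $i\le n$, be independent random vectors in $(0,1]^{d+1}$, independent of the $\varepsilon_i$. They need not be identically distributed and may be non-random. Fix an integer $R\ge0$ with $2^R\le n$. A dyadic interval of level $r$ is an interval $(k2^{-r},(k+1)2^{-r}]\subset(0,1]$. We assume that
$$
\frac1n\sum_{i=1}^n\mathbf P(X_{ij}\in I)\le 2^{1-r}\tag{1}
$$
for all $j$ and all dyadic intervals $I$ of level $r\le R$. We study the sums of induced order statistics
$$
S^{(j)}(t)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\mathbf 1(X_{ij}\le t),\qquad 0\le j\le d,
$$
on the grid $t=k2^{-R}$, $0\le k\le 2^R$. Let $S$ be the array of these sums, and let $B$ be a centered Gaussian array with the same covariance.

Lemma 1 bounds the weighted cost of coupling two Gaussian vectors. The weights $\nu_\alpha$ enter through a separate factor, so they may later depend on the data.

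**Lemma 1.** *Let $F,F'$ be real matrices with the same number of rows, $E=FF^T-F'F'^T$, and $\Lambda=\operatorname{diag}(\nu_\alpha h_\alpha^2)$ with $\nu_\alpha,h_\alpha\ge0$. Then*
$$
\operatorname{tr}\Lambda(FF^T+F'F'^T)-2\|F'^T\Lambda F\|_{(1)}
\le\Bigl(\sum_\alpha\nu_\alpha^{4/5}\Bigr)^{5/4}\Bigl(\sum_{\alpha,\beta}h_\alpha^8h_\beta^8E_{\alpha\beta}^8\Bigr)^{1/8}.
$$

Lemma 2 is the main estimate of the paper.

**Lemma 2.** *If $1\le d\le n$ and (1) holds, then, with an absolute constant $C$,*
$$
\pi(S,B)\le C\left((d/n)^{1/12}+V(n,d)^{1/4}\right).
$$

## 3. Main result

Let $(\mathbf X_i,\xi_i,\eta_i)$, $i\le n$, be i.i.d. rows. Here $\mathbf X_i=(X_{i1},\dots,X_{id})$ has marginals uniform on $[0,1]$, and $\xi_i$ is a row of $p$ regressors. The hypothesis $H_0$ is
$$
\eta_i=\xi_i\theta+\varepsilon_i,\qquad \mathbf E\varepsilon_1=0,\qquad 0<\sigma^2=\mathbf{Var}\,\varepsilon_1<\infty,
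$$
where $\{\varepsilon_i\}$ is independent of $\{(\mathbf X_i,\xi_i)\}$. The quantities $v$ and $V$ now refer to $\varepsilon_1/\sigma$. We assume that $G=\mathbf E\xi_1^T\xi_1$ exists and is non-degenerate.

Let $\widehat\varepsilon_1^{(j)},\dots,\widehat\varepsilon_n^{(j)}$ be the least squares residuals listed in ascending order of $X_{ij}$. Let $\widehat Z_n^{(j)}$ be the polygonal line with nodes
$$
\Bigl(\frac kn,\ \frac1{\sigma\sqrt n}\sum_{i=1}^k\widehat\varepsilon_i^{(j)}\Bigr),\qquad k=0,\dots,n,
$$
and let $\widehat Z_n=(\widehat Z_n^{(1)},\dots,\widehat Z_n^{(d)})$. Put $L^{(j)}(t)=\mathbf E\,\xi_1\mathbf 1(X_{1j}\le t)$. Let $\widehat Z$ be the continuous centered $d$-dimensional Gaussian process with covariances
$$
\widehat K_{jk}(s,t)=\mathbf P(X_{1j}\le s,\,X_{1k}\le t)-L^{(j)}(s)G^{-1}(L^{(k)}(t))^T .
$$

The following is Theorem 2 of Chebunin and Kovalevskii (2021).

**Theorem 1.** *Let $H_0$ hold. If $d$ and the law of a row are fixed and $\mathbf X_1$ has a density, then $\widehat Z_n\Rightarrow\widehat Z$.*

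We fix only $p$, the law of $\xi_1$ and the law of $\varepsilon_1$, and define
$$
\Delta_n(d)=\sup\pi(\widehat Z_n,\widehat Z).
$$
The supremum is over all joint laws of $(\mathbf X_1,\xi_1)$ with the given law of $\xi_1$ and with $d$ uniform variables $X_{1j}$. No density is required.

**Theorem 2.** *Let $H_0$ hold, and let $G$ exist and be non-degenerate.*

*(i) If $d_n/n\to0$ and $V(n,d_n)\to0$, then $\Delta_n(d_n)\to0$.*

*(ii) If $\Delta_n(d_n)\to0$, then $d_n/n\to0$.*

*(iii) Let $d_n\ge n^\lambda$ for some $\lambda>0$ and all large $n$. Then $\Delta_n(d_n)\to0$ if and only if $d_n/n\to0$ and*
$$
\mathbf E\,\varepsilon_1^2\mathbf 1(|\varepsilon_1|>x)=o(1/\log x),\qquad x\to\infty.\tag{2}
$$

For bounded $d_n$ the conditions of (i) always hold, so Theorem 2 contains Theorem 1. Under (2), for example when $\mathbf E\varepsilon_1^2\log(1+|\varepsilon_1|)<\infty$, they hold for every sequence $d_n=o(n)$. Part (ii) applies even to normal errors. Part (iii) shows that finite variance is not enough for any power growth of $d_n$: a density proportional to $|x|^{-3}\log^{-2}|x|$ for large $|x|$ violates (2). The copulas used to prove necessity have densities.

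The next statement removes the unknown parameters. Let $\widehat\sigma^2$ be the mean square of the residuals and $\widetilde Z_n=(\sigma/\widehat\sigma)\widehat Z_n$. Let $Z_n^*$ be computed as $\widehat Z_n$, with $\sigma=1$, from the same design and independently simulated standard normal responses.

**Corollary.** *Under the conditions of Theorem 2(i), for any sequence of joint laws as above, $\pi(\widetilde Z_n,\widehat Z)\to0$. Moreover, the Prokhorov distance between the conditional laws of $\widetilde Z_n$ and $Z_n^*$ given $\{(\mathbf X_i,\xi_i)\}$ tends to zero in probability.*

## 4. Proofs

### Proof of Lemma 1

Put $P=\Lambda^{1/2}FF^T\Lambda^{1/2}$ and $P'=\Lambda^{1/2}F'F'^T\Lambda^{1/2}$. The matrices $F'^T\Lambda F$ and $P'^{1/2}P^{1/2}$ have the same non-zero singular values. Hence $\|F'^T\Lambda F\|_{(1)}\ge\operatorname{tr}P'^{1/2}P^{1/2}$, and the left side of the claim is at most
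$$
\|P^{1/2}-P'^{1/2}\|_{(2)}^2\le\|P-P'\|_{(1)}.
$$
This inequality holds for all non-negative definite $P,P'$ (Powers and Størmer, 1970).

Let $\nu=\operatorname{diag}(\nu_\alpha)$ and $\bar E=(h_\alpha h_\beta E_{\alpha\beta})$, so that $P-P'=\nu^{1/2}\bar E\nu^{1/2}$. Hölder's inequality for Schatten norms gives
$$
\|P-P'\|_{(1)}\le\|\nu^{1/5}\|_{(4)}^2\,\|\nu^{3/10}\bar E\nu^{3/10}\|_{(2)}
=\Bigl(\sum_\alpha\nu_\alpha^{4/5}\Bigr)^{1/2}\Bigl(\sum_{\alpha,\beta}(\nu_\alpha\nu_\beta)^{3/5}\bar E_{\alpha\beta}^2\Bigr)^{1/2}.
$$
It remains to apply Hölder's inequality with exponents $4/3$ and $4$ to the last sum. ∎

### Proof of Lemma 2

In this proof $c,C$ are positive absolute constants. Put
$$
b=A\bigl((d/n)^{1/12}+V(n,d)^{1/4}\bigr),\qquad y=(n/d)^{1/8},\qquad M=\max(y,d^{1/4})\le n^{1/4},
$$
where the absolute constant $A\ge2$ is chosen in Step 4. We prove that $\pi(S,B)\le Cb$, and may assume $b\le1$. Then $y\ge2$, $y^{-2}\le b^3$ and $b\ge An^{-1/12}$. The definition of $V$ gives
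$$
v(x)\log x\le b^2/A^2\quad(y\le x<M),\qquad v(M)\log(2d)\le Cb^2.\tag{3}
$$

**Step 1. Embedding of the errors.** We use Skorokhod's embedding. There is a random pair $(a,a')$ of non-negative numbers such that an independent Brownian motion, stopped at its exit time $\tau$ from $(-a,a')$, has the law of $\varepsilon_1$. Put $m=\max(a,a')$.

Given $(a,a')$ with $m>0$, the mean of $\tau$ is $aa'$. The exit value has modulus $m$ with probability at least $aa'/(2m^2)$. Comparison with the interval $(-m,m)$ shows that the conditional mean of $e^{\tau/(2m^2)}$ is at most $1/\cos1<2$. Therefore
$$
\mathbf E\,\tau\mathbf 1(m>x)\le2v(x),\qquad \mathbf P(\tau>t,\ m\le x)\le2e^{-t/(2x^2)}.\tag{4}
$$

Let $x_0=y$ and $x_k=\min(x_{k-1}^2,M)$ for $1\le k\le q$, where $q\ge0$ is the first index with $x_q=M$. Note that $x_k\ge y^{2^{k-1}}$ for $1\le k\le q$. Take independent copies $(a_i,a_i')$ of the pair, independent of $\{\mathbf X_i\}$. Observation $i$ has class $0$ if $m_i\le x_0$, class $k$ if $x_{k-1}<m_i\le x_k$, and class $\infty$ if $m_i>M$.

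The finite classes are embedded one after another, *the largest errors first*. Stage $k$ is the time interval $[s_k,t_k)$, where $s_k=(q-k)n$ and $t_k=s_k+n$. The last stage ends at $T=t_0$. Put also $s_\infty=0$.

Let all $\mathbf X_i,a_i,a_i'$ be known at time 0, and let $W=(W_1,\dots,W_n)$ be an independent standard Brownian motion. For $i$ of class $k$, let $\tau_i$ and $\varepsilon_i$ be the exit time and exit value of $W_i(s_k+\cdot)-W_i(s_k)$ from $(-a_i,a_i')$. The variables $(\mathbf X_i,\varepsilon_i)$ then have the required joint law. For $t$ in stage $k$ put
$$
\Gamma_i(t)=\mathbf 1(i\text{ has class }k,\ t-s_k<\tau_i),\qquad\gamma(t)=\mathbf E\Gamma_1(t).
$$
The processes $\Gamma_i$ are i.i.d. and independent of $\{\mathbf X_i\}$. By (4),
$$
\int_{s_k}^{t_k}\gamma(t)^{1/8}dt\le Cx_k^2.\tag{5}
$$

Let $\alpha=(j,I)$ run over all pairs with $0\le j\le d$ and $I$ dyadic of level $r\le R$. Put $f_{\alpha i}=\mathbf 1(X_{ij}\in I)$ and define the matrices
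$$
\Sigma=\Bigl(\frac1n\sum_i\mathbf Ef_{\alpha i}f_{\beta i}\Bigr)_{\alpha,\beta},\qquad
F_t=\bigl(n^{-1/2}f_{\alpha i}\Gamma_i(t)\bigr)_{\alpha,i},\qquad F_t'=(\gamma(t)\Sigma)^{1/2}.
$$
Then $\mathbf EF_tF_t^T=F_t'F_t'^T$. Let $Y(t)=\int_0^tF_s\,dW_s$.

**Step 2. The coupling.** For $\alpha$ of level $r$ put
$$
\ell_r=(r+2)^{-2},\qquad b_\alpha=b\ell_r,\qquad w_\alpha=\frac{2^{-r}\ell_r}{2d}.
$$
We have $\sum_r\ell_r\le1$ and $\sum_\alpha w_\alpha\le1$. The function
$$
\varphi(u)=\frac{(2|u|-1)_+^4}{(1-|u|)^8},\qquad|u|<1,
$$
is convex and of class $C^3$. Since $\varphi''(u)\le C(1-|u|)^{-10}\mathbf 1(|u|>1/2)$, we have
$$
\varphi''(u)^{4/5}\le C\bigl(\varphi(u)+\mathbf 1(|u|\ge1/2)\bigr).\tag{6}
$$

Define $\Phi(z)=\sum_\alpha w_\alpha\varphi(z_\alpha/b_\alpha)$ on the open box $\{|z_\alpha|<b_\alpha\text{ for all }\alpha\}$, and $\Phi=\infty$ outside it. The set $\{\Phi\le1\}$ is a compact subset of the box. Let $\Lambda(z)$ be a bounded Lipschitz function, with values in diagonal matrices, that equals the Hessian of $\Phi$ on this set.

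Fix a small $\vartheta>0$, and let $W''$ be a further independent standard Brownian motion with coordinates indexed by $\alpha$. Consider the system
$$
J_t=F_t'^T\Lambda(D_t)F_t,\qquad U_t=(J_tJ_t^T+\vartheta^2\mathrm{Id})^{-1/2}J_t,
$$
$$
dW_t'=U_t\,dW_t+\vartheta(J_tJ_t^T+\vartheta^2\mathrm{Id})^{-1/2}dW_t'',\qquad
dD_t=F_t\,dW_t-F_t'\,dW_t',\qquad D_0=0.
$$
This is a stochastic equation for $D$ whose coefficients are bounded, progressively measurable and uniformly Lipschitz in $D$. So it has a solution on $[0,T]$.

The quadratic variation of $W'$ is $t\,\mathrm{Id}$. By Lévy's theorem $W'$ is a standard Brownian motion. Since $F'$ is non-random, $Y'(t)=\int_0^tF_s'\,dW_s'$ is Gaussian, and $D=Y-Y'$.

Every singular value $s$ of $J_t$ satisfies $s^2/\sqrt{s^2+\vartheta^2}\ge s-\vartheta$. Hence $\operatorname{tr}U_tJ_t^T\ge\|J_t\|_{(1)}-n\vartheta$, and, with $\Lambda=\Lambda(D_t)$,
$$
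\begin{aligned}
\operatorname{tr}\Bigl(\Lambda\frac{d\langle D\rangle_t}{dt}\Bigr)
&=\operatorname{tr}\Lambda(F_tF_t^T+F_t'F_t'^T)-2\operatorname{tr}U_tJ_t^T\\
&\le\operatorname{tr}\Lambda(F_tF_t^T+F_t'F_t'^T)-2\|J_t\|_{(1)}+2n\vartheta .
\end{aligned}
$$
Apply Lemma 1 with $\nu_\alpha=w_\alpha^{5/4}\varphi''(D_{t,\alpha}/b_\alpha)$ and $h_\alpha=w_\alpha^{-1/8}b_\alpha^{-1}$, and use (6). Whenever $\Phi(D_t)\le1$, we obtain
$$
\operatorname{tr}\Bigl(\Lambda\frac{d\langle D\rangle_t}{dt}\Bigr)\le C\bigl(\Phi(D_t)+N_t\bigr)^{5/4}\Theta_t+2n\vartheta,\tag{7}
$$
where
$$
N_t=\sum_\alpha w_\alpha\mathbf 1\Bigl(\sup_{s\le t}|D_{s,\alpha}|\ge\frac{b_\alpha}2\Bigr),\qquad
\Theta_t^8=\sum_{\alpha,\beta}h_\alpha^8h_\beta^8\bigl(F_tF_t^T-\gamma(t)\Sigma\bigr)_{\alpha\beta}^8 .
$$

**Step 3. The size of $\Theta_t$.** Let $\alpha=(j,I)$ and $\beta=(j',I')$ have levels $r$ and $r'$. The variable $n(F_tF_t^T)_{\alpha\beta}$ is a sum of independent indicators with total mean $\mu=n\gamma(t)\Sigma_{\alpha\beta}$. By Rosenthal's inequality its eighth central moment is at most $C(\mu^4+\mu)$. Both $\Sigma_{\alpha\beta}$ and $1/n$ are at most $2^{1-(r+r')/2}$, by (1) and $2^R\le n$. Therefore
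$$
\mathbf E\bigl(F_tF_t^T-\gamma(t)\Sigma\bigr)_{\alpha\beta}^8\le C\gamma(t)\,n^{-4}\,2^{-3(r+r')/2}\,\Sigma_{\alpha\beta}.
$$
For fixed $j,j',r,r'$, the sum of $\Sigma_{\alpha\beta}$ over $I,I'$ equals 1. Also $h_\alpha^8=2d\,2^r\ell_r^{-9}b^{-8}$. So
$$
\mathbf E\Theta_t^8\le C\gamma(t)(d/n)^4b^{-16}\Bigl(\sum_{r\ge0}2^{-r/2}\ell_r^{-9}\Bigr)^2 .
$$
The series converges, and (5) yields
$$
\int_{s_k}^{t_k}\mathbf E\Theta_t\,dt\le Cb^{-2}y^{-4}x_k^2.\tag{8}
$$

**Step 4. The size of $N_t$.** Put $\delta_0=1$ and $\delta_k=x_k^{-12}$ for $k\ge1$. Let $k\ge1$, and let $\alpha$ have level $r$. The variable $Y_\alpha(t_k)$ is a sum of $n$ independent centered terms bounded by $M/\sqrt n\le n^{-1/4}$. Only the classes $k,\dots,q$ contribute to it. By (1), (4), (3) and $x_k\le x_{k-1}^2$,
$$
\mathbf{Var}\,Y_\alpha'(t_k)=\mathbf{Var}\,Y_\alpha(t_k)\le2^{2-r}v(x_{k-1})\le\frac{2^{3-r}b^2}{A^2\log x_k}.
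$$
Apply Doob's inequality to the exponentials of the martingales $\pm Y_\alpha$ and $\pm Y_\alpha'$, with Bernstein's bound for the moment generating function at time $t_k$. This gives
$$
\mathbf P\Bigl(\sup_{t\le t_k}|D_{t,\alpha}|\ge b_\alpha/2\Bigr)
\le4\exp\Bigl(-c\min\bigl(A^22^r\ell_r^2\log x_k,\ b\ell_rn^{1/4}\bigr)\Bigr).
$$
Here $2^r\ell_r^2\ge c$, and $b\ell_rn^{1/4}\ge cAn^{1/6}/\log^2n\ge cA\log x_k$. We fix $A$ so large that the right side is at most $4x_k^{-13}$. Then $\mathbf EN_{t_k}\le4x_k^{-13}$. Since always $N_t\le1=\delta_0$, Markov's inequality gives
$$
\sum_{k=0}^q\mathbf P(N_{t_k}>\delta_k)\le\sum_{k=1}^q\frac4{x_k}\le\frac Cy\le Cb.\tag{9}
$$

**Step 5. The process $D$ stays in the box.** Let $\delta(t)=\delta_k$ on stage $k$. Let $\kappa$ be the infimum of the times $t<T$ at which $\Phi(D_t)\ge\delta(t)$ or $N_t>\delta(t)$, and let $\kappa=T$ if there are none. On $[0,\kappa]$ the process $D$ lies in $\{\Phi\le1\}$. Itô's formula, $\Phi(0)=0$, (7) and (8) imply
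$$
\mathbf E\Phi(D_{\min(\kappa,t_k)})\le Cb^{-2}y^{-4}\sum_{l=k}^q\delta_l^{5/4}x_l^2+n\vartheta T .
$$
If $\kappa$ belongs to stage $k$, then $N_{t_k}>\delta_k$ or $\Phi(D_{\min(\kappa,t_k)})\ge\delta_k$. Choose $\vartheta$ so that $(q+1)n\vartheta T/\delta_q\le b$. Using (9), Markov's inequality and $\delta_l\le\delta_k$ for $l\ge k$, we get
$$
\mathbf P(\kappa<T)\le Cb+Cb^{-2}y^{-4}\sum_{l=0}^q(l+1)\delta_l^{1/4}x_l^2 .
$$
The last sum equals $y^2+\sum_{l=1}^q(l+1)/x_l\le Cy^2$. Since $y^{-2}\le b^3$, it follows that $\mathbf P(\kappa<T)\le Cb$. On the event $\kappa=T$ we have $|D_{T,\alpha}|<b_\alpha$ for all $\alpha$.

**Step 6. Return to $S$ and $B$.** For a grid point $u$, the interval $(0,u]$ is a disjoint union of dyadic intervals, at most one of each level. Summing the corresponding coordinates of $Y(T)$ and $Y'(T)$, we obtain arrays $S_1$ and $B_1$ with $\mathbf P(\|S_1-B_1\|>b)\le Cb$.

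The array $B_1$ is distributed as $\varsigma B$, where $\varsigma^2=\mathbf E\min(\tau,n)\mathbf 1(m\le M)$. By (4),
$$
0\le1-\varsigma\le1-\varsigma^2\le2v(M)+4\sqrt n\,e^{-\sqrt n/2}.
$$
Each $B^{(j)}$ has independent increments and variance at most 1, so $\mathbf E\|B\|\le C\sqrt{\log(2d)}$. By (3), $\mathbf E\|B-\varsigma B\|\le Cb^2$.

By (4), outside an event of probability $2ne^{-\sqrt n/2}\le Cb$, all observations of finite class have $\tau_i\le n$. In that case $S-S_1$ equals the array
$$
S_2^{(j)}(u)=n^{-1/2}\sum_i\varepsilon_i\mathbf 1(m_i>M)\mathbf 1(X_{ij}\le u).
$$
Its summands are independent and centered. We symmetrize them by random signs and condition on everything else. For each $j$ we then have partial sums of a Rademacher series in a fixed order. The maximal form of Hoeffding's inequality and a union bound over $j$ give
$$
\mathbf E\|S_2\|\le C\bigl(\log(2d)\,\mathbf E\varepsilon_1^2\mathbf 1(m_1>M)\bigr)^{1/2}\le C\bigl(v(M)\log(2d)\bigr)^{1/2}\le CV(n,d)^{1/2}\le Cb^2 .
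$$
Markov's inequality and the triangle inequality now yield $\pi(S,B)\le Cb$. ∎

### Proof of Theorem 2

We may take $\sigma=1$. Consider any sequence of admissible joint laws with $d=d_n\le n$. Choose $R$ so that $\sqrt n/2<2^R\le\sqrt n$.

It is convenient to represent the regressors by one more ordering. Fix a Borel map $\psi:(0,1]\to\mathbb R^p$ that carries the uniform law to the law of $\xi_1$. On an extended probability space we can add a uniform variable $X_{i0}$ to each row so that $\xi_i=\psi(X_{i0})$ a.s. The extended rows of the design remain i.i.d. and independent of the errors. Define $S$ as in Section 2. Condition (1) holds.

**Linearization.** Put $\zeta_n=n^{-1/2}\sum_i\varepsilon_i\xi_i$ and $G_n=n^{-1}\sum_i\xi_i^T\xi_i$. Then $G_n\to G$ and $\zeta_n$ is bounded, both in probability. Let $\varepsilon_i^{(j)}$ and $\xi_i^{(j)}$ be the errors and regressors in the $j$-th ordering. If $G_n$ is invertible,
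$$
\widehat Z_n^{(j)}(k/n)=\frac1{\sqrt n}\sum_{i\le k}\varepsilon_i^{(j)}-\Bigl(\frac1n\sum_{i\le k}\xi_i^{(j)}\Bigr)G_n^{-1}\zeta_n^T .
$$
For an array $s$ and a row $z\in\mathbb R^p$, let $\mathcal L(s,z)$ be the $d$-dimensional polygonal line with values $s^{(j)}(t)-L^{(j)}(t)G^{-1}z^T$ at the grid points. Since $|L^{(j)}(t)|\le\mathbf E|\xi_1|$, the linear maps $\mathcal L$ are uniformly bounded. We claim that, under finite variance alone,
$$
\|\widehat Z_n-\mathcal L(S,\zeta_n)\|\to0\quad\text{in probability}.\tag{10}
$$

First, in probability,
$$
\max_j\ \max_{0<l-k\le n^{2/3}}\ n^{-1/2}\Bigl|\sum_{k<i\le l}\varepsilon_i^{(j)}\Bigr|\to0 .
$$
To see this, fix $u>0$. With probability tending to 1, all $|\varepsilon_i|\le u\sqrt n/20$. Truncation at this level changes the mean of an error by $O(n^{-1/2})$, which is negligible in these sums. For each $j$ the $\varepsilon_i^{(j)}$ are i.i.d. By Bennett's inequality, a centered truncated sum of at most $n^{2/3}$ terms exceeds $u\sqrt n$ in modulus with probability at most $2(10e\,u^{-2}n^{-1/3})^{10}$. There are at most $(n+1)^3$ such sums, and the assertion follows.

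Second, the following two quantities tend to zero in probability:
$$
\max_{j,t}\Bigl|\frac1n\sum_i\xi_i\mathbf 1(X_{ij}\le t)-L^{(j)}(t)\Bigr|,\qquad
\max_{\#I\le n^{2/3}}\frac1n\sum_{i\in I}|\xi_i|,
$$
where $t$ runs over the grid and $I\subset\{1,\dots,n\}$. For bounded regressors, the first is handled by Hoeffding's inequality and a union bound, and the second is trivial. In general, the part of $\xi_i$ above a level $K$ contributes at most $2\mathbf E|\xi_1|\mathbf 1(|\xi_1|>K)$ to either expectation.

Third, Hoeffding's inequality shows that, with probability tending to 1, $\#\{i:X_{ij}\le t\}$ is within $n^{2/3}/2$ of $nt$ for all $j$ and all grid points $t$.

These three facts show that $\widehat Z_n^{(j)}(k/n)-\mathcal L(S,\zeta_n)^{(j)}(t)\to0$ in probability, uniformly over all $j$, $k$ and grid points $t$ with $|k/n-t|\le3/\sqrt n$. Both functions are polygonal, so (10) follows.

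**Part (i).** Let $\mathcal B$ be the isonormal Gaussian process over the law of $(X_{10},\dots,X_{1d})$. Put $B^{(j)}(t)=\mathcal B(\mathbf 1(x_j\le t))$ and $\zeta=\mathcal B(\psi(x_0))$. A computation of covariances shows that we can take
$$
\widehat Z^{(j)}(t)=B^{(j)}(t)-L^{(j)}(t)G^{-1}\zeta^T .
$$
The increment of this process over $[s,t]$ has variance at most $t-s$. Dudley's entropy bound therefore gives
$$
\mathbf E\|\widehat Z-\mathcal L(B,\zeta)\|\le C\sqrt{2^{-R}\log n}\to0.\tag{11}
$$

Fix $u>0$ and a dyadic step function $\psi'$ with $\int_0^1|\psi-\psi'|^2\le u^2$. Define $\zeta_n'$ and $\zeta'$ using $\psi'$ in place of $\psi$. Then $\mathbf E|\zeta_n-\zeta_n'|^2\le u^2$ and $\mathbf E|\zeta-\zeta'|^2\le u^2$.

For large $n$, the vectors $\zeta_n'$ and $\zeta'$ are the values of one fixed bounded linear map at $S^{(0)}$ and at $B^{(0)}$. Lemma 2 thus implies $\pi(\mathcal L(S,\zeta_n'),\mathcal L(B,\zeta'))\to0$. Together with (10) and (11), this gives $\limsup\pi(\widehat Z_n,\widehat Z)\le C\sqrt u$, where $C$ depends only on the law of $\xi_1$. Both $u$ and the sequence of laws were arbitrary, so (i) is proved.

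**A family of copulas.** The function $\Delta_n(d)$ is non-decreasing in $d$, since one can append independent uniform columns. So in proving necessity we may decrease $d_n$.

Let $H$ be a $d\times K$ matrix with entries $\pm1$. Let $u_i$ be uniform on $\{1,\dots,K\}$, let $\chi_i$ be symmetric signs, and let $X_{ij}'$ be uniform on $[0,1]$. All these variables are independent of each other, of the regressors and of the errors. Put
$$
e_{ij}=\chi_iH_{j,u_i},\qquad X_{ij}=\tfrac12\bigl(X_{ij}'+\mathbf 1(e_{ij}=-1)\bigr).
$$
Then $\mathbf X_i$ has uniform marginals and a density, and $L^{(j)}(t)=t\,\mathbf E\xi_1$.

The 3-Lipschitz map $z\mapsto(2z^{(j)}(1/2)-z^{(j)}(1))_{j\le d}$ takes $\mathcal L(S,\zeta_n)$ and $\widehat Z$, respectively, to
$$
Q=\Bigl(n^{-1/2}\sum_i\varepsilon_ie_{ij}\Bigr)_{j\le d}\qquad\text{and}\qquad Q'\sim N(0,HH^T/K).
$$
Relation (10) holds along every sequence of laws. Hence, if $d_n\le n$ and $\Delta_n(d_n)\to0$, then
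$$
\sup_{K,H}\pi(Q,Q')\to0.\tag{12}
$$

**Part (ii).** Suppose that $d_n\ge cn$ along a subsequence, where $0<c\le1$. Decrease $d_n$ to a power of two $d\in(cn/2,cn]$. Let $K=d$, and let $H$ be a Hadamard matrix, so that $O=H^T/\sqrt d$ is orthogonal. The vector $OQ'$ is standard normal, while
$$
(OQ)_k=\sqrt{d/n}\sum_{i:\,u_i=k}\chi_i\varepsilon_i .
$$
This coordinate is zero if no $u_i$ equals $k$. The proportion of such $k$ has mean $(1-1/d)^n\ge c_1:=e^{-4/c}$ and variance at most $1/d$.

Choose $c_2>0$ so that a standard normal variable lies in $[-c_2,c_2]$ with probability $c_1/4$. Under any coupling, with probability tending to 1, at least $c_1d/2$ coordinates of $O(Q-Q')$ exceed $c_2$ in modulus. In that case
$$
\|Q-Q'\|^2\ge d^{-1}|O(Q-Q')|^2\ge c_1c_2^2/2 .
$$
This contradicts (12).

**Part (iii).** Condition (2) and $d_n/n\to0$ imply $V(n,d_n)\to0$, so sufficiency follows from (i). In view of (ii), it remains to derive (2) from (12). We may assume that $\lambda\le1$ and $d=\lfloor n^\lambda\rfloor$. Put $x=n^{1/2-\lambda/8}$ and $x'=n^{1/2-\lambda/16}$. We first prove that
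$$
\bigl(v(x)-v(x')\bigr)\log n\to0.\tag{13}
$$
Suppose that the left side is at least $2a>0$ along a subsequence. We construct a Lipschitz functional that separates $Q$ from $Q'$.

Let $K=n^3$ and $s=\lfloor d^{1/4}\rfloor$. Choose the entries of $H$ as independent symmetric signs. Let $\mathcal J_H$ be the family of all sets with at least $\sqrt d$ elements that have the form
$$
\Bigl\{j\le d:\ \sum_{l=1}^sc_lH_{j,k_l}\ge c_0\Bigr\},\qquad c_0,\dots,c_s\in\mathbb R,\quad k_1,\dots,k_s\le K .
$$
Half-spaces in $\mathbb R^s$ have Vapnik–Chervonenkis dimension $s+1$. Hence $\#\mathcal J_H\le K^s(d+1)^{s+1}\le\exp(Cd^{1/4}\log n)$. The functional
$$
\Psi_H(z)=\max_{J\in\mathcal J_H}\frac1{\#J}\sum_{j\in J}z_j
$$
is 1-Lipschitz with respect to $\|\cdot\|$.

Consider first $Q'$. We have $\mathbf E\|HH^T/K-\mathrm{Id}\|_{(2)}^2\le d^2/K\to0$. So, with probability tending to 1, the matrix $HH^T/K$ has operator norm at most 2. For such $H$, each average in $\Psi_H(Q')$ is centered normal with variance at most $2/\sqrt d$. A union bound gives
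$$
\mathbf P(\Psi_H(Q')\ge u)\to0\quad\text{for every }u>0.\tag{14}
$$

Now consider $Q$. Let $I=\{i:x<|\varepsilon_i|\le x'\}$ and $\omega^2=n^{-1}\sum_{i\in I}\varepsilon_i^2$. We have $\mathbf E\#I\le n^{\lambda/4}v(x)=o(s)$. The variable $\omega^2$ has mean $v(x)-v(x')$ and variance at most $n^{-\lambda/8}$. Thus, with probability tending to 1,
$$
\#I\le s,\qquad\omega^2\ge a/\log n,\qquad n^{-1}\sum_i\varepsilon_i^2\le2,\qquad u_1,\dots,u_n\text{ are distinct}.
$$
Condition on values of $\{\varepsilon_i,u_i,\chi_i\}$ with these properties. The $e_{ij}$ are then independent symmetric signs.

Let $g=\lfloor(\log d)/10\rfloor$. Each term of $\omega^2$ is at most $n^{-\lambda/8}$, which is less than $\omega^2/(2g)$ for large $n$. So $I$ can be split into $g$ groups, each contributing at least $\omega^2/(2g)$. By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation with probability at least $3/32$. Applying this to every group, we find that $Q_j^I=n^{-1/2}\sum_{i\in I}\varepsilon_ie_{ij}$ satisfies
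$$
\mathbf P\bigl(Q_j^I\ge\omega\sqrt{g/8}\bigr)\ge(3/32)^g\ge d^{-1/4}.
$$
For large $n$ we have $\omega\sqrt{g/8}\ge3u$, where $u>0$ depends only on $a$ and $\lambda$.

The variables $Q_j^I$, $j\le d$, are independent. Hence, with probability tending to 1, the set $J=\{j:Q_j^I\ge3u\}$ has at least $\sqrt d$ elements, and then it belongs to $\mathcal J_H$. The vector $Q-Q^I$ is independent of $J$. Its average over such a set $J$ has mean 0 and variance at most $2/\sqrt d$. Therefore $\mathbf P(\Psi_H(Q)\ge2u)\to1$.

On the other hand, (12) gives, uniformly in $H$,
$$
\mathbf P(\Psi_H(Q)\ge2u\mid H)\le\mathbf P(\Psi_H(Q')\ge u\mid H)+o(1).
$$
After averaging over $H$, this contradicts (14). So (13) holds.

Finally, fix $\rho$ with $1<\rho<(1/2-\lambda/16)/(1/2-\lambda/8)$. For large $z$, the largest $n$ with $x\le z$ satisfies $x'\ge z^\rho$. Hence (13) implies $(v(z)-v(z^\rho))\log z\to0$. Consequently
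$$
v(z)=\sum_{k\ge0}\bigl(v(z^{\rho^k})-v(z^{\rho^{k+1}})\bigr)\le\frac{o(1)}{\log z}\sum_{k\ge0}\rho^{-k},
$$
which is (2). ∎

### Proof of the Corollary

Take $\sigma=1$, and let $M$ be as in the proof of Lemma 2. When $G_n$ is invertible,
$$
\widehat\sigma^2=\frac1n\sum_i\varepsilon_i^2-\frac1n\zeta_nG_n^{-1}\zeta_n^T .
$$
Truncation at $M$ gives $\mathbf E|n^{-1}\sum_i\varepsilon_i^2-1|\le M/\sqrt n+2v(M)$. Since $M\le n^{1/4}$ and $v(M)\log(2d)\le CV(n,d)$, we get $(\widehat\sigma-1)\sqrt{\log(2d)}\to0$ in probability. By Theorem 2(i), $\|\widehat Z_n\|/\sqrt{\log(2d)}$ is bounded in probability. Thus $\|\widetilde Z_n-\widehat Z_n\|\to0$ in probability, and the first assertion follows.

For the second assertion, condition on the design and on the $X_{i0}$. By the Chernoff bound, the realized values satisfy (1) outside an event of probability at most $2(d+1)\sqrt n\,e^{-\sqrt n/3}$. Apply Lemma 2 to these non-random values. The array $B$ is then distributed as $S$ computed from standard normal errors.

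Relation (10) holds for both laws of the errors, and hence it also holds conditionally, in probability. The conditional second moment of $\zeta_n-\zeta_n'$ is $n^{-1}\sum_i|\psi(X_{i0})-\psi'(X_{i0})|^2$, which converges in probability to $\int_0^1|\psi-\psi'|^2$. The step function argument of part (i) now proves the assertion. ∎

## 5. Discussion

The Corollary allows one to calibrate a test without estimating the copula. Let $\Psi_n$ be any functional that is 1-Lipschitz in the uniform norm. It may depend on the design. Examples are the largest deviation over all orderings and the square root of the omega-square statistic averaged over the orderings. Simulate $Z_n^*$ with the design held fixed, and let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $\Psi_n(Z_n^*)$. Under the conditions of Theorem 2(i), for every $u>0$,
$$
\limsup_{n\to\infty}\mathbf P\bigl(\Psi_n(\widetilde Z_n)>c_n^*+u\bigr)\le\alpha .
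$$
To remove the margin $u$ one needs an anti-concentration bound for the chosen statistic.

The necessity statements of Theorem 2 concern the joint law of all the processes under the least favourable copula. A particular statistic or a particular copula may admit more orderings.

Some questions remain open. We do not claim that the exponents in Lemma 2 are optimal. When (2) fails and $d_n\to\infty$ more slowly than every power of $n$, part (i) gives only a sufficient condition. The number of regressors is fixed throughout.
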